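\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{times}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Generalization of Conditional Risk Minimization\\ by Deleting a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of Goh and Jaillet for structured prediction by estimated conditional risk minimization. We first delete one training sample and read off its influence from the normal equations. A covariance estimate in that one sample then bounds the moment generating function of the generalization gap. The argument uses no stability theorem, martingale or concentration inequality from the literature. It keeps the original assumptions and gives a stronger conclusion, in which the factor $8\nu/\rho+1$ of the original bound is replaced by its square root.
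\end{abstract}

\section{Introduction}
In many learning tasks the object to be predicted is a ranking, a set of labels in a hierarchy, or a flow in a network. The losses that suit such outputs are often discontinuous, so a small change in a fitted model can cause a large change in the loss of its prediction. This makes it harder to say how well training performance carries over to new data.

Formally, we seek a predictor $h:\mathcal{X}\to\mathcal{Y}$ whose expected loss $\E[\ell(h(X),Y)]$ is small. The method of \emph{estimated conditional risk minimization} (ECRM) of \citet{goh16} fits the conditional risk of each candidate output by kernel ridge regression, and predicts an output whose fitted risk is least. Their main statistical result (Theorem 4.2 of their paper) bounds the expected loss of this predictor by an empirical surrogate risk and explicit error terms. It applies to every bounded loss and every output space.

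The existing proof has several layers. It imports a perturbation theorem for regularized learning from \citet{bousquet02}, and then the generalization theorem for stable algorithms from the same paper. The latter combines a bound on the mean of the generalization gap with the inequality of \citet{mcdiarmid89}, which in turn applies Hoeffding's lemma to a martingale that reveals the samples one by one. This suggests two questions:
\begin{enumerate}
\item \emph{Can the bound be proved directly, without these layers?}
\item \emph{Must a direct proof give up anything in the constants?}
\end{enumerate}

For the first question, we show that it suffices to look at one sample. Weighting the training set by an exponential of the generalization gap destroys independence but preserves symmetry. Symmetry reduces the weighted mean of the gap to a single term, which a one-variable calculation controls. For the second, we show that nothing is lost: the resulting bound is at least as strong for every value of the parameters.

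We recall the method and discuss earlier work in Section~2, and state the theorem in Section~3. The complete proof is in Appendix~A.

\section{Estimated Conditional Risk Minimization}
\subsection{Preliminaries}
The training set $S=(Z_1,\ldots,Z_m)$ consists of independent samples $Z_i=(x^{(i)},y^{(i)})$ from a distribution $P$ on $\mathcal{X}\times\mathcal{Y}$. For a function $F$ on this space we write $PF:=\int F\,dP$. The loss is a function $\ell:\mathcal{Y}\times\mathcal{Y}\to[0,L]$, where $L>0$. Let $k$ be a positive definite kernel on $\mathcal{X}$ with $k(x,x)\le\kappa$ for all $x$, and let $\mathcal{H}$ be its reproducing kernel Hilbert space. Thus
\begin{equation}\label{eq:rkhs}
f(x)=\langle f,k(x,\cdot)\rangle
\qquad\text{and}\qquad
|f(x)|\le\sqrt{\kappa}\,\|f\|
\qquad\text{for all } f\in\mathcal{H},\ x\in\mathcal{X}.
\end{equation}
As in the original paper, all functions whose expectations we take are understood to be measurable.

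\subsection{Training and Prediction}
Fix a regularization parameter $\lambda>0$. The method has two steps.
\begin{enumerate}
\item \textbf{Training}: For each $y\in\mathcal{Y}$, let $\hat R(y|\cdot)$ be the unique minimizer over $f\in\mathcal{H}$ of
\begin{equation}\label{eq:rls}
\sum_{i=1}^m\big(f(x^{(i)})-\ell(y,y^{(i)})\big)^2+m\lambda\|f\|^2 .
\end{equation}
\item \textbf{Prediction}: On input $x$, return some $\hat h(x)\in\arg\min_{y\in\mathcal{Y}}\hat R(y|x)$.
\end{enumerate}
The function $\hat R$ does not depend on the order of the samples. Ties in the second step may be broken in any way, including the worst-case way used by Goh and Jaillet.

\subsection{Related Work}
\subsubsection{Stability Bounds}
\citet{ciliberto16} derived the same estimator from an embedding of the loss, and bounded its excess risk under assumptions on that embedding. The theorem considered here makes no such assumptions and rests on the stability theory of \citet{bousquet02}.

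That theory has since been sharpened. For losses in $[0,1]$ that change by at most $\gamma$ when a sample is replaced, \citet{feldman18} bounded the generalization gap by $8\sqrt{(2\gamma+1/m)\ln(8/\delta)}$ with probability $1-\delta$. Their result is the closest to our Lemma~\ref{lem:tail}, and the square-root rate is due to them. Their proof draws many independent training sets, selects one by the exponential mechanism of differential privacy, and converts a bound on an expected maximum into a tail bound. Longer arguments by \citet{feldman19}, \citet{bousquet20} and \citet{nguyen26} led to the order $\gamma\ln(1/\delta)+\sqrt{\ln(1/\delta)/m}$, which can be much smaller than ours. Because of their leading constants, these later bounds do not imply the inequality of Goh and Jaillet when $\gamma m$ is small.

\subsubsection{Exponential Weighting}
The use of exchangeability to obtain a differential inequality for a moment generating function comes from \citet{chatterjee07}. Our exponential weight also plays the role of the exponential mechanism in \citet{feldman18}. Differentiating a weighted mean is the device behind a standard proof of Hoeffding's lemma \citep[Lemma 2.2]{boucheron13}, and the covariance bound we use is that of \citet{gruss35}. The deletion identity for ridge regression is classical, and the norm bound and the Lipschitz property of the surrogate that accompany it appear in \citet{goh16}. Our contribution is to combine these ideas into a one-sample argument that loses nothing in the constants. Each of these facts is proved where it is used.

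\section{Statistical Properties}
Let $\rho>0$. For any function $Q(y|x)$ that is bounded in $y$, the surrogate loss of Goh and Jaillet is\footnote{We write suprema and infima so that attainment need not be discussed. The proof is unchanged if the outer truncation is made at any level between $\sup\ell$ and $L$.}
\begin{equation}\label{eq:surrogate}
L^\rho_Q(x,y):=\min\Big\{L,\ \sup_{y'\in\mathcal{Y}}\Big[\ell(y',y)+\frac1\rho\Big(\inf_{y''\in\mathcal{Y}}Q(y''|x)-Q(y'|x)\Big)\Big]\Big\}.
\end{equation}
It takes values in $[0,L]$, because $\ell\ge0$ and the difference in parentheses has supremum zero over $y'$. Define the expected risk and the empirical surrogate risk by
\[
\mathfrak{R}(\hat h):=\E_{X,Y}[\ell(\hat h(X),Y)],
\qquad
\hat{\mathfrak{R}}^\rho(\hat h):=\frac1m\sum_{i=1}^mL^\rho_{\hat R}(x^{(i)},y^{(i)}).
\]
The main result is the following.

\begin{theorem}\label{thm:main}
Suppose that $0\le\ell\le L$ and $\sup_xk(x,x)\le\kappa$. Let $\rho,\lambda>0$ and $\delta\in(0,1)$, and put $\nu:=\kappa/\lambda+(\kappa/\lambda)^{3/2}$. With probability at least $1-\delta$, the ECRM predictor satisfies
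\begin{equation}\label{eq:main}
\mathfrak{R}(\hat h)\le\hat{\mathfrak{R}}^\rho(\hat h)+\frac{4L\nu}{\rho m}+L\sqrt{\frac{8\nu}{\rho}+1}\,\sqrt{\frac{\ln(1/\delta)}{2m}} .
\end{equation}
In particular, since $\sqrt a\le a$ for $a\ge1$, it satisfies the bound of \citet[Theorem 4.2]{goh16},
\begin{equation}\label{eq:original}
\mathfrak{R}(\hat h)\le\hat{\mathfrak{R}}^\rho(\hat h)+\frac{4L\nu}{\rho m}+L\Big(\frac{8\nu}{\rho}+1\Big)\sqrt{\frac{\ln(1/\delta)}{2m}} .
\end{equation}
\end{theorem}

The difference between the two bounds matters when $\lambda$ decreases with $m$. For example, take $\lambda=m^{-1/2}$ with the other parameters fixed. The last term of \eqref{eq:original} then grows like $m^{1/4}$, while that of \eqref{eq:main} decays like $m^{-1/8}$. At the other extreme, as $\nu/\rho\to0$, the error terms reduce to exactly the one in Hoeffding's inequality.

\section{Conclusions and Future Work}
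We have proved the generalization bound for ECRM from the normal equations and the inequalities of Cauchy--Schwarz and Markov. One identity takes the place of the general perturbation theorem. One differential inequality takes the place of both the bound on the mean and the martingale argument. Of the usual proof of McDiarmid's inequality, only the one-variable calculation remains, and it is applied to a single sample.

The probabilistic lemma applies to any symmetric algorithm with a bounded loss that is stable under deletion. It would be interesting to know whether a similarly short argument can reach the linear dependence on stability obtained by \citet{nguyen26}.

\begin{thebibliography}{99}
\bibitem[Boucheron et al.(2013)]{boucheron13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet02}
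O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Bousquet et al.(2020)]{bousquet20}
O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020. arXiv:1910.07833.

\bibitem[Chatterjee(2007)]{chatterjee07}
S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields}, 138:305--321, 2007. arXiv:math/0604352.

\bibitem[Ciliberto et al.(2016)]{ciliberto16}
C.~Ciliberto, A.~Rudi and L.~Rosasco. A consistent regularization approach for structured prediction. In \emph{NIPS}, 2016. arXiv:1605.07588.

\bibitem[Feldman and Vondr\'ak(2018)]{feldman18}
V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. In \emph{NeurIPS}, 2018. arXiv:1812.09859.

\bibitem[Feldman and Vondr\'ak(2019)]{feldman19}
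V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019. arXiv:1902.10710.

\bibitem[Goh and Jaillet(2016)]{goh16}
C.~Y. Goh and P.~Jaillet. Structured prediction by conditional risk minimization. arXiv:1611.07096, 2016.

\bibitem[Gr\"uss(1935)]{gruss35}
G.~Gr\"uss. \"Uber das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^bf(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^bf(x)\,dx\int_a^bg(x)\,dx$. \emph{Mathematische Zeitschrift}, 39:215--226, 1935.

\bibitem[McDiarmid(1989)]{mcdiarmid89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Nguyen-Cung and Nguyen(2026)]{nguyen26}
T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
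\end{thebibliography}

\appendix
\section{Appendix: Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
Let $\hat R^-(y|\cdot)$ be the minimizer of \eqref{eq:rls} with the term $i=1$ left out and the penalty $m\lambda\|f\|^2$ unchanged. Then $\hat R^-$ depends only on $Z_2,\ldots,Z_m$. We use two lemmas, one deterministic and one probabilistic.

\begin{lemma}\label{lem:delete}
For every training set and every $(x,y)$,
\[
\big|L^\rho_{\hat R}(x,y)-L^\rho_{\hat R^-}(x,y)\big|\le\frac{2L\nu}{\rho m}.
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $Z_1,\ldots,Z_m$ be independent with law $P$, and let $F,F^-$ be functions from the sample space to $[0,L]$. Suppose that $F$ depends symmetrically on $Z_1,\ldots,Z_m$, that $F^-$ depends only on $Z_2,\ldots,Z_m$, and that $|F-F^-|\le\beta$ everywhere. Put
\[
G:=PF-\frac1m\sum_{i=1}^mF(Z_i),\qquad c:=4\beta+\frac Lm .
\]
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
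\[
G\le2\beta+\sqrt{Lc\ln(1/\delta)/2}.
\]
\end{lemma}

By Lemma~\ref{lem:delete}, we may apply Lemma~\ref{lem:tail} with $F=L^\rho_{\hat R}$, $F^-=L^\rho_{\hat R^-}$ and $\beta=2L\nu/(\rho m)$. Choosing $y'=\hat h(x)$ in \eqref{eq:surrogate} gives $\ell(\hat h(x),y)\le F(x,y)$, so $\mathfrak{R}(\hat h)-\hat{\mathfrak{R}}^\rho(\hat h)\le G$. Since $2\beta=4L\nu/(\rho m)$ and $Lc=L^2(8\nu/\rho+1)/m$, we obtain \eqref{eq:main}. It remains to prove the lemmas.

\subsubsection{Proof of Lemma \ref{lem:delete}}
\begin{proof}
Fix $y'\in\mathcal{Y}$. Write $f:=\hat R(y'|\cdot)$, $f^-:=\hat R^-(y'|\cdot)$ and $g_i:=\ell(y',y^{(i)})\in[0,L]$. Comparing $f^-$ with the zero function in its objective gives $m\lambda\|f^-\|^2\le mL^2$. Hence $|f^-|\le L\sqrt{\kappa/\lambda}$ by \eqref{eq:rkhs}.

The normal equations state that, for every $d\in\mathcal{H}$,
\[
m\lambda\langle f,d\rangle=\sum_{i=1}^m\big(g_i-f(x^{(i)})\big)d(x^{(i)}),
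\qquad
m\lambda\langle f^-,d\rangle=\sum_{i=2}^m\big(g_i-f^-(x^{(i)})\big)d(x^{(i)}).
\]
Subtracting them and taking $d=f-f^-$, we get
\[
m\lambda\|d\|^2+\sum_{i=1}^md(x^{(i)})^2
=\big(g_1-f^-(x^{(1)})\big)d(x^{(1)})
\le L\big(1+\sqrt{\kappa/\lambda}\big)\sqrt\kappa\,\|d\|.
\]
Dropping the sum of squares yields, for every $x$,
\[
|\hat R(y'|x)-\hat R^-(y'|x)|\le\sqrt\kappa\,\|d\|\le\frac{\kappa}{m\lambda}L\big(1+\sqrt{\kappa/\lambda}\big)=\frac{L\nu}{m}.
\]
This bound is uniform in $y'$. The function $Q$ occurs twice in \eqref{eq:surrogate}, each time with weight $1/\rho$, and taking infima, suprema or a truncation does not increase uniform distances. The surrogate therefore changes by at most $2L\nu/(\rho m)$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:tail}}
\begin{proof}
Let $M(s):=\E[e^{sG}]$ for $s\ge0$, and let $U:=F^-(Z_1)$. All variables are bounded, so we may differentiate under expectations. Since $F$ and $G$ are symmetric in the samples, $\E[(PF-F(Z_i))e^{sG}]$ is the same for every $i$. Hence
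\begin{equation}\label{eq:symmetry}
M'(s)=\E[Ge^{sG}]=\E\big[(PF-F(Z_1))e^{sG}\big]\le2\beta M(s)+\E\big[(PF^--U)e^{sG}\big].
\end{equation}

Now fix $Z_2,\ldots,Z_m$, which fixes $F^-$, and let $\E_1$ denote expectation over $Z_1$. The variable $U$ lies in $[0,L]$ and has mean $PF^-$. Replacing $F$ by $F^-$ in the definition of $G$ shows that $G$ is within $2\beta$ of a constant minus $U/m$. Thus $G$ lies in an interval of length $c$.

Consider the weighted expectation $\langle V\rangle_t:=\E_1[Ve^{tG}]/\E_1[e^{tG}]$. Under any distribution, a variable confined to an interval of length $a$ has standard deviation at most $a/2$, since it stays within $a/2$ of the midpoint. By Cauchy--Schwarz,
\[
\Big|\frac{d}{dt}\langle U\rangle_t\Big|=\big|\langle UG\rangle_t-\langle U\rangle_t\langle G\rangle_t\big|\le\frac L2\cdot\frac c2 .
\]
As $\langle U\rangle_0=PF^-$, it follows that $\langle PF^--U\rangle_s\le sLc/4$. Multiplying by $\E_1[e^{sG}]$ and averaging over $Z_2,\ldots,Z_m$ bounds the last term of \eqref{eq:symmetry} by $(sLc/4)M(s)$. Therefore
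\[
(\ln M)'(s)\le2\beta+\frac{sLc}{4},
\qquad\text{and so}\qquad
M(s)\le\exp\Big(2\beta s+\frac{s^2Lc}{8}\Big).
\]
For $u>0$, Markov's inequality with $s=4u/(Lc)$ gives $\mathbb{P}(G>2\beta+u)\le e^{-2u^2/(Lc)}$. Taking $u=\sqrt{Lc\ln(1/\delta)/2}$ completes the proof.
\end{proof}

\end{document}
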